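\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{cite,microtype,algorithm,hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Quantum Schulze Voting Using Quicksort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schulze method chooses among $m$ candidates by comparing maxmin-weight paths in the matrix of their pairwise margins. Given this matrix, Arora, Eppstein and Huynh find one winner in expected time $O(m^2\log m)$, and every classical algorithm needs time $\Omega(m^2)$. We give a bounded-error quantum algorithm that finds all winners, and a ranking consistent with the Schulze order, in time $O(m^{3/2})$ on a word RAM that can read its input and memory in superposition. Given an upper bound $s$ on the size of the Smith set, we find all winners in time $O(\sqrt{ms}+s^{3/2})$. We prove that both bounds are optimal up to constant factors, even for finding a unique winner.
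\end{abstract}

\section{Introduction}

When voters rank three or more candidates, the outcomes of the head-to-head contests can form cycles, and a voting rule must decide how to resolve them. The Schulze method~\cite{Sch11} does so by following chains of victories. It forms a complete directed graph on the $m$ candidates, weights each edge by the margin of the corresponding contest, and measures a path by its lightest edge. One candidate is placed above another if the best path from the first to the second is stronger than the best path back. The result is a partial order, whose maximal elements are the winners. They always belong to the \emph{Smith set}, the smallest nonempty set of candidates who win all of their contests against the others.

The outcome is usually computed by first tallying the ballots into a matrix of margins and then working only with that matrix. We are mainly concerned with the second stage. It can be carried out by finding maxmin-weight paths between all pairs, in time $O(m^{2.69})$~\cite{DP09}. Sornat, Vassilevska Williams and Xu~\cite{SVX21} avoided the all-pairs computation and found all winners in expected time $O(m^2\log^4 m)$. Arora, Eppstein and Huynh~\cite{AEH26} then showed that quickselect, with two single-source path computations per pivot, finds one winner in expected time $O(m^2\log m)$, and all $k$ winners in expected time $O(km^2\log m)$. Little room remains for classical algorithms, which must read a constant fraction of the matrix.

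Quantum algorithms are not subject to this limit. D\"urr, Heiligman, H{\o}yer and Mhalla~\cite{DHHM06} showed that testing connectivity takes $\Theta(m^{3/2})$ quantum queries to an adjacency matrix, and that single-source shortest paths take at most a polylogarithmic factor more. Running quickselect on top of their path algorithm would give one Schulze winner in time $m^{3/2}$ multiplied by several logarithms. For all winners the factor $k$ would remain, and it can erase the speedup. For unweighted tournaments, Mande, Paraashar and Saurabh~\cite{MPS23} find a king, and hence the Condorcet winner if there is one, with $O(\sqrt m\operatorname{polylog} m)$ queries. P.~Arora and Kumar~\cite{AK26} give quantum query bounds for the top cycle and other tournament solutions. We know of no earlier quantum bounds for finding Schulze winners from the matrix of margins.

Our main result (\cref{thm:main}) is a bounded-error quantum algorithm that finds all winners, however many there are, in time $O(m^{3/2})$ with no logarithmic factors. It also ranks all candidates consistently with the Schulze order. If the Smith set is known to have at most $s$ members, the winners can be found in time $O(\sqrt{ms}+s^{3/2})$ (\cref{thm:smith}). In particular, a Condorcet winner can be found in time $O(\sqrt m)$. As in the classical bounds, we charge unit time for an operation on a machine word. We also assume that the matrix and the classical memory can be read in superposition in unit time. If only queries to the matrix are counted, the same bounds hold in the standard query model.

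The algorithm has three ingredients. First, we keep the pivoting step of Arora, Eppstein and Huynh but use it for quicksort. They showed that recursing on the subgraph induced by the candidates above the pivot can give a wrong answer. We cut the candidates into finer blocks on which recursion is safe. Second, we compute paths from the pivot by a sequence of maximum-finding operations, using a version of Chan's dynamic closest pair structure~\cite{Cha20}. Third, we perform these operations by quantum search. Rather than making each search highly reliable, which would cost a logarithm, we check the searches in batches and undo the batches that contain a mistake.

Both time bounds are optimal: for all $1\le s\le m$, finding the winner requires $\Omega(\sqrt{ms}+s^{3/2})$ quantum queries, even when all margins are distinct (\cref{thm:lower}). These bounds do not include tallying, but part of the speedup survives it. Starting from $n\ge m$ weakly ordered ballots, we find the winners and a ranking in quantum time $O(nm^{1.458})$ (\cref{thm:ballots}). For $n=m$ this is below the conditional $m^{2.5-o(1)}$ lower bound of Sornat, Vassilevska Williams and Xu for classical algorithms. We do not claim that this last bound is optimal.

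\section{Preliminaries}

\subsection{Quantum search and scan programs}

\begin{definition}
\label{def:model}
A \emph{quantum word RAM} is a randomized word RAM, with initially blank memory, that controls quantum registers. A word can hold an address or a margin. In addition to the classical instructions, each of the following takes unit time:
\begin{itemize}
\item a one- or two-qubit gate, a Hadamard transform on chosen bits of a word, or the measurement of a word;
\item a reversible arithmetic operation or comparison on a constant number of words;
\item reading an input entry (a \emph{query}) or a cell of classical memory, at an address in superposition.
\end{itemize}
Memory is only ever written classically.
\end{definition}

We use the following standard forms of Grover's search algorithm~\cite{Gro96}. Here $0<\eta\le 1/2$, and $Z_A$ negates the basis states in a set $A$.

\begin{lemma}[Brassard et al.~\cite{BHMT02}; D\"urr and H{\o}yer~\cite{DH96}]
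\label{lem:search}
Let a unitary $Q$ map $|0\rangle$ to $\sum_x\gamma_x|x\rangle$, and let $\theta=\sum_{x\in A}|\gamma_x|^2$.
\begin{enumerate}
\item[(a)] In the state $-QZ_{\{0\}}Q^{-1}Z_AQ|0\rangle$, each $x\in A$ has amplitude $(3-4\theta)\gamma_x$.
\item[(b)] Suppose that $Q$ and a membership test for $A$ take time $t$. Without knowing $\theta$, we can find an element of $A$ in expected time $O(t/\sqrt\theta)$. The element is $x$ with probability $|\gamma_x|^2/\theta$, independently of the time taken. If $\theta=0$ the search runs forever.
\item[(c)] The largest of $\ell$ keys, each computable in time $t$, can be found with error probability at most $\eta$ in time $O(t\sqrt\ell\log(1/\eta))$.
\item[(d)] If at most $c$ of $n$ items pass a constant-time test, for a known $c\ge1$, their exact number can be found with error probability at most $\eta$ in time $O(\sqrt{nc}\log(1/\eta))$.
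\end{enumerate}
\end{lemma}

To separate the graph theory from the quantum computation, we describe most of our algorithm as a classical program with one special instruction.

\begin{definition}
A \emph{scan program} is a randomized word RAM program that has, besides its input and ordinary memory, a \emph{ledger} of initially blank cells that can each be written only once. A \emph{scan} instruction specifies a length $\ell$ and $O(1)$ words of parameters. It returns the index $i\in\{1,\dots,\ell\}$ with the largest key, breaking ties toward smaller indices. The key is computed by one of a fixed set of deterministic constant-time routines, which may read only $i$, the parameters, the input and the ledger.

Fix a constant $0<\alpha\le1$. The \emph{cost} of a scan of length $\ell$ is $\ell^\alpha$, and the cost of any other instruction is $1$. Constants in our cost bounds may depend on $\alpha$.
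\end{definition}

For example, a set of vertices that only shrinks can be kept in the ledger as an array, with a flag for each member that is written when the member leaves. One scan then finds the heaviest edge from a given vertex into the set, or from the set to that vertex, by giving flagged members the key $-\infty$.

\subsection{The Schulze method}

The material in this subsection is standard, and our notation mostly follows~\cite{AEH26}.

\begin{definition}
Let $V$ be a set of $m$ candidates. The \emph{margin} $w(x,y)=-w(y,x)$ is the number of voters preferring $x$ to $y$ minus the number preferring $y$ to $x$. The \emph{weighted majority graph} $G$ is the complete directed graph on $V$ with weights $w$. The \emph{beatpath strength} $B(x,y)$ is the maximum, over paths from $x$ to $y$, of the minimum weight on the path, with $B(x,x)=+\infty$. In the \emph{Schulze order}, $x>y$ means that $B(x,y)>B(y,x)$.
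\end{definition}

\begin{lemma}[Schulze~\cite{Sch11}, Section 4.1]
The relation $>$ is irreflexive and transitive.
\end{lemma}

A \emph{winner} is a maximal element of this order. A \emph{ranking} is a list of all candidates in which none is greater than an earlier one. We write $G[X]$ for the subgraph induced by $X$, and $G_t$ for the spanning subgraph of edges of weight strictly greater than $t$. Thus $B(x,y)>t$ exactly when $x$ can reach $y$ in $G_t$. Concatenating paths shows that
\begin{equation}
\label{eq:triangle}
B(x,z)\ge\min\{B(x,y),B(y,z)\}.
\end{equation}

\begin{definition}
A nonempty set $S$ is \emph{dominant} if $w(x,y)>0$ for all $x\in S$ and $y\notin S$. The \emph{Smith set} is the smallest dominant set.
\end{definition}

\begin{lemma}[Schulze~\cite{Sch11}]
\label{lem:smith}
If $S$ is dominant and $S\subseteq U\subseteq V$, then $G$ and $G[U]$ have the same winners.
\end{lemma}

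\begin{proof}
Since $S$ is also dominant in $G[U]$, it suffices to treat $U=S$. For $x\in S$ and $y\notin S$ we have $B(x,y)>0>B(y,x)$, so $x>y$. For $x,y\in S$, a path from $x$ to $y$ that leaves $S$ contains a negative edge. Therefore, on passing to $G[S]$, nonnegative strengths are unchanged and negative ones stay negative. At least one of $B(x,y)$ and $B(y,x)$ is nonnegative, so their comparison is unchanged.
\end{proof}

\section{Algorithm and its complexity analysis}

We first give a scan program of expected cost $O(m^{1+\alpha})$ that finds all winners and a ranking. We then show how to run it on a quantum word RAM.

\subsection{Subroutines}

A single-source path computation repeatedly needs the heaviest edge across a changing cut. This is a dynamic bichromatic closest pair problem. Eppstein~\cite{Epp95} reduced such problems to nearest neighbor searches with a polylogarithmic overhead, and Chan~\cite{Cha20} showed that the overhead can be avoided when the cost of a search grows polynomially. The next lemma is in substance Chan's result. We include a proof because our searches may read only write-once memory.

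\begin{lemma}
\label{lem:pair}
Let $R$ and $C$ be disjoint, initially empty sets of vertices that undergo at most $N$ insertions and deletions, where $N$ is given. A scan program can process these updates at total cost $O(N^{1+\alpha})$, and report a heaviest edge from $R$ to $C$ at any time at cost $O(N^\alpha)$, using scans of length $O(N)$.
\end{lemma}

\begin{proof}
Call the members of $R$ \emph{tails} and those of $C$ \emph{heads}. Each insertion creates a new item, even if its vertex has appeared before. Fix an integer $b$ with $b^\alpha\ge2\cdot18^{1+\alpha}$, so that $b\ge 36$. If $N\le b$ we examine all pairs directly. Otherwise we divide the updates into at most $b$ phases of at most $k=\lceil N/b\rceil\le 2N/b$ updates each.

During a phase, each item is either \emph{plain} or \emph{promoted}. The promoted items are also kept in an inner structure of the same kind, with $9k$ in place of $N$. Tails and promoted heads keep pointers to items of the opposite set, as follows.

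\begin{algorithm}[H]
\caption{Maintaining a heaviest edge}
\begin{enumerate}
\item To \emph{aim} a tail $r$, point it at the plain head $c$ maximizing $w(r,c)$. If $c$ has now received $b$ pointers in this phase, promote $c$ and aim $c$. If there is no plain head, leave $r$ without a pointer.
\item To \emph{aim} a promoted head $c$, point it at the plain tail $r$ maximizing $w(r,c)$, and promote $r$. If there is no plain tail, leave $c$ without a pointer.
\item To start a phase, discard all pointers, make all items plain, create an empty inner structure, and aim every tail.
\item To insert an item, promote it and aim it.
\item To delete an item, remove it and its pointer, delete it from the inner structure if it is there, and aim again each item that was pointing at it.
\item To report an edge, return the heavier of the heaviest tail pointer and the edge reported by the inner structure.
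\end{enumerate}
\end{algorithm}

The sets of plain items only shrink during a phase. Therefore each pointer remains at least as heavy as every edge between its owner and a plain item of the opposite set. Consider any tail $r$ and head $c$. If $c$ is plain, the pointer of $r$ is at least as heavy as $rc$. If $c$ is promoted and $r$ is plain, the pointer of $c$ is at least as heavy as $rc$ and joins two promoted items. Otherwise $rc$ itself joins two promoted items. Hence step 6 is correct.

Only plain items receive pointers, so in one phase each head receives at most $b$ pointers and each tail at most one. Tails are aimed at most $N\le bk$ times in steps 3 and 4, and at most $bk$ times in step 5. These $2bk$ pointers promote at most $2k$ heads, so with insertions at most $3k$ heads are promoted. Heads are then aimed at most $3k+k$ times, so with insertions at most $5k$ tails are promoted. Counting at most $k$ deletions, the inner structure receives at most $9k\le18N/b$ updates, as required.

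Each aim takes one scan of a shrinking set. We append each new tail pointer and its weight to a list in the ledger, and flag it when it is discarded. This list has length at most $2bk\le4N$, and one scan of it finds the heaviest tail pointer. The total update cost therefore satisfies
\[
F(N)\le b\,F(9k)+O(N^{1+\alpha}).
\]
Since $b(18/b)^{1+\alpha}\le1/2$, we obtain $F(N)=O(N^{1+\alpha})$. Since $9k\le N/2$, the cost of a report is bounded by a geometric series with sum $O(N^\alpha)$.
\end{proof}

\begin{lemma}
\label{lem:paths}
Given a vertex $p$ of an $m$-vertex weighted majority graph, a scan program can compute $B(p,v)$ and $B(v,p)$ for all $v$ at cost $O(m^{1+\alpha})$, using scans of length $O(m)$.
\end{lemma}

\begin{proof}
Start with $R=\{p\}$ and $C=V\setminus\{p\}$. For $i=1,\dots,m-1$, find a heaviest edge from $R$ to $C$, let $w_i$ be its weight, and move its head $v_i$ to $R$. This takes at most $3m$ updates and $m$ reports in \cref{lem:pair}.

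We claim that $B(p,v_i)=\min\{w_1,\dots,w_i\}$. The first $i$ chosen edges contain a path from $p$ to $v_i$, which gives one inequality. For each $j\le i$, every such path crosses the $j$th cut, which gives the other. To compute $B(v,p)$, reverse all edges.
\end{proof}

\begin{lemma}
\label{lem:components}
Given $X\subseteq V$ and a threshold $t$, a scan program can list the strong components of $G_t[X]$ in topological order at cost $O(|X|^{1+\alpha})$, using scans of length $|X|$.
\end{lemma}

\begin{proof}
The Kosaraju--Sharir algorithm~\cite{Sha81} does this with one depth-first search of the graph and one of its reversal. The unvisited vertices form a shrinking set. To advance a search, scan this set for the heaviest edge leaving the current vertex (entering it, for the reversal). Follow that edge if its weight exceeds $t$, and retreat otherwise. Each search makes at most $2|X|$ scans.
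\end{proof}

\subsection{The main algorithm}

The strong components of the graphs $G_t$ form a hierarchy, studied by Tarjan~\cite{Tar83} and related to the Schulze method in~\cite{SVX21,FGN26}. We split this hierarchy around a pivot, much as Fleischer, Hendrickson and P{\i}nar~\cite{FHP00} split an unweighted graph by reachability to and from a pivot.

\begin{definition}
Fix a pivot $p$. For each number $t$, let
\[
H_t=\{v: B(p,v)=t<B(v,p)\},\qquad L_t=\{v: B(v,p)=t\le B(p,v)\}.
\]
The nonempty sets of this form are the \emph{groups} of level $t$. The \emph{blocks} of a group $X$ of level $t$ are the strong components of $G_t[X]$, and they also have level $t$.
\end{definition}

The groups partition $V\setminus\{p\}$, and the sets $H_t$ together contain exactly the candidates greater than $p$. Arrange the groups $H_t$ by increasing $t$, then $\{p\}$, and then the groups $L_t$ by decreasing $t$. Replace each group by its blocks in topological order, so that the edges of $G_t$ between them point forward. We call the result the \emph{pivot sequence}.

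\begin{lemma}
\label{lem:pivot}
Let $K$ be a block of level $t$.
\begin{enumerate}
\item[(a)] $K$ is a strong component of $G_t$, and the Schulze orders of $G$ and $G[K]$ agree on $K$.
\item[(b)] No candidate is greater than a candidate in an earlier set of the pivot sequence.
\item[(c)] A candidate $x\in K$ is less than some candidate outside $K$ if and only if an edge of $G_t$ enters $K$ from outside, or $H_{t'}\ne\emptyset$ for some $t'<t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use \eqref{eq:triangle} throughout. We first show that a path of $G_t$ from $x$ to $y$, where $x$ and $y$ belong to one group $X$ of level $t$, stays in $X$. Let $z$ lie on the path. Then $B(p,z)\ge t$ by way of $x$, and $B(z,p)\ge t$ by way of $y$. If $X=H_t$, then $B(z,p)>t$ because $B(y,p)>t$, and $B(p,z)\le t$ because otherwise $B(p,y)>t$. If $X=L_t$, then $B(z,p)\le t$ because otherwise $B(x,p)>t$. In both cases $z\in X$.

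(a) It follows that $K$ is a strong component of all of $G_t$. A maxmin-weight path between two members of $K$ lies in $G_t$, and hence stays in $K$. So their beatpath strengths are the same in $G$ and $G[K]$.

(b) Suppose that $y>x$, where $x$ lies in an earlier set than $y$. There are four cases.
\begin{itemize}
\item Both lie in one group $X$, of level $u$. Then $B(y,x)>B(x,y)\ge u$. So $y$ reaches $x$ in $G_u$, and hence in $G_u[X]$, contradicting the topological order.
\item $x\in H_u$ and $y\in H_{u'}$ with $u<u'$. Then $B(y,x)>B(x,y)\ge u$. Together with $B(p,y)=u'$ this gives $B(p,x)>u$, a contradiction.
\item $x\in L_{u'}$ and $y\in L_u$ with $u<u'$. Then $B(y,x)>B(x,y)\ge u$. Together with $B(x,p)=u'$ this gives $B(y,p)>u$, a contradiction.
\item $x$ is equal to or greater than $p$, and $y$ is not greater than $p$. This contradicts transitivity.
\end{itemize}

(c) If an edge of $G_t$ enters $K$ from $y$, then $B(y,x)>t$, while $B(x,y)\le t$ by (a). If $y\in H_{t'}$ with $t'<t$, then $B(y,x)>t'$ by way of $p$, while $B(x,y)\le t'$ because otherwise $B(p,y)>t'$. In both cases $y\notin K$ and $y>x$.

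Conversely, let $y>x$ with $y\notin K$. If $B(y,x)>t$, then a path of $G_t$ enters $K$. Otherwise $B(x,y)<B(y,x)\le t\le B(x,p)$. The inequality $B(x,y)\ge\min\{B(x,p),B(p,y)\}$ then forces $B(p,y)\le B(x,y)$. Also $B(y,p)\ge\min\{B(y,x),B(x,p)\}=B(y,x)$. Hence $y\in H_{t'}$ for $t'=B(p,y)<t$.
\end{proof}

We call a block \emph{beaten} if it meets the condition in (c), which does not depend on $x$.

\begin{algorithm}[H]
\caption{Quicksort for the winners and a ranking of $G$}
\label{alg:main}
\begin{enumerate}
\item If $G$ has one vertex, return it as the only winner and as the ranking.
\item Pick a pivot $p$ uniformly at random, and compute all $B(p,v)$ and $B(v,p)$ by \cref{lem:paths}.
\item Sort the other vertices into groups, and apply \cref{lem:components} to each group to form the pivot sequence.
\item Record the block of each vertex in the ledger. For each $x\ne p$, scan for the heaviest edge into $x$ from outside its block. Use these edges and the levels of the groups $H_t$ to find the beaten blocks.
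\item Recurse on $G[K]$ for every block $K$.
\item Return as the ranking the pivot sequence, with each block replaced by its own ranking. Return as the winners those of the unbeaten blocks, together with $p$ if every $H_t$ is empty.
\end{enumerate}
\end{algorithm}

\begin{lemma}
\label{lem:correct}
For every choice of pivots, \cref{alg:main} returns a ranking and the set of all winners.
\end{lemma}

\begin{proof}
We use induction on the number of vertices. Parts (a) and (b) of \cref{lem:pivot} show that the returned list is a ranking. By (a) and (c), a member of a block $K$ is a winner exactly when it is a winner of $G[K]$ and $K$ is unbeaten. The pivot is a winner exactly when every $H_t$ is empty.
\end{proof}

\subsection{Expected cost}

\begin{lemma}
\label{lem:cost}
\cref{alg:main} has expected cost $O(m^{1+\alpha})$, and its scans have length $O(m)$.
\end{lemma}

\begin{proof}
By \cref{lem:paths,lem:components}, the scans have the stated length, and the cost apart from recursive calls is at most $cm^{1+\alpha}$ for a constant $c$.

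Among the strong components of all the graphs $G_t$, any two are nested or disjoint. One of them is $V$. Let $K^*$ be a smallest one with more than $m/2$ vertices. By \cref{lem:pivot}(a), any block with more than $m/2$ vertices contains $K^*$. No block contains the pivot, and the pivot lies in $K^*$ with probability more than $1/2$. So with at least this probability all blocks have at most $m/2$ vertices. Since the blocks are disjoint,
\[
\E\sum_K|K|^{1+\alpha}\le\lambda m^{1+\alpha},\qquad\text{where }\lambda=\frac{1+2^{-\alpha}}2<1.
\]
By induction, the expected total cost is at most $cm^{1+\alpha}/(1-\lambda)$.
\end{proof}

The case $\alpha=1$ describes a classical execution, and $\alpha=1/2$ would describe a quantum execution if quantum search never failed. We use $\alpha=1/4$, which leaves room to spend extra time on short scans.

\subsection{Quantum time and error probability}

Finding $k$ maxima, each among $M$ keys, takes time proportional to $k\sqrt M$. Checking $k$ claimed maxima takes only $O(\sqrt{kM})$, because a single search can look for a counterexample to any of them. We exploit this gap by checking at every scale. Backtracking of this kind is familiar from computation and communication with noise~\cite{FRPU94,Schulman92}. A different and more general approach to composing quantum algorithms without error reduction appears in~\cite{BJY24}.

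\begin{lemma}
\label{lem:simulate}
Let $\alpha=1/4$ and fix $\delta>0$. Suppose a scan program has expected cost $O(M^{5/4})$ and uses scans of length at most $M$. Then a quantum word RAM, running for time $O(M^{3/2})$, can produce the output of a faultless execution of the program with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We execute the program in \emph{steps}. A step runs instructions until their total cost reaches $M^{1/4}$, so its cost is less than $2M^{1/4}$. After the program halts, steps are empty. If a wrong scan result ever leads to an illegal instruction, such as a second write to a ledger cell or an overlong scan, we treat the program as halted. By Markov's inequality, we can choose $J$ with $2^J=O(M)$ and $3^{-J}\le\delta/3$ so that a faultless execution halts within $2^J$ steps with probability at least $1-\delta/3$. We draw in advance the $O(M^{5/4})$ random words that so many steps can use, and keep them fixed.

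\emph{Executing a step.} We perform a scan of length $\ell$ by \cref{lem:search}(c), with $\eta=(\ell/M)^{1/4}/16$. This takes time
\[
O\bigl(\sqrt\ell\,(1+\log(M/\ell))\bigr)=O(M^{1/4}\ell^{1/4}).
\]
The values $\ell^{1/4}$ in one step sum to less than $2M^{1/4}$. So, from any starting state, a step takes time $O(\sqrt M)$ and contains a wrong scan result with probability at most $1/8$. We keep a log of changes to the program's state, so that a step can be undone in time $O(\sqrt M)$.

\emph{Auditing steps.} Stamp each ledger cell with the serial number of the instruction that wrote it. Since cells are written only once, we can recompute any key of an earlier scan in constant time, by treating cells with later stamps as blank.

Let $P=\lceil\sqrt M\rceil$. Cut the index range of each scan into intervals of length at most $P$, and append one record per interval to an array. A record holds the interval together with the scan's serial number, parameters and reported result. A scan produces $\lceil\ell/P\rceil\le2M^{1/4}\ell^{1/4}$ records, so a step produces $O(\sqrt M)$ of them.

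A sequence of $k$ consecutive steps contains a wrong result exactly when, for one of its $O(k\sqrt M)$ records and one of $P$ offsets, the corresponding index is better than the reported one. An \emph{audit} searches these $O(kM)$ pairs by \cref{lem:search}(b), starting from the uniform superposition and stopping after time $O(\sqrt{kM})$. It never rejects correct steps, and it accepts incorrect ones with probability at most $1/8$.

\begin{algorithm}[H]
\caption{$\mathrm{Run}(j)$, which advances the program by $2^j$ steps}
\begin{enumerate}
\item If $j=0$, execute one step and return.
\item Call $\mathrm{Run}(j-1)$ twice.
\item Audit the last $2^j$ steps. If they are accepted, return. Otherwise undo them, including their ledger entries and records, and go back to 2.
\end{enumerate}
\end{algorithm}

\emph{Error probability.} Let $e_j$ be the largest probability, over all starting states, that the steps kept by $\mathrm{Run}(j)$ contain a wrong result. We show by induction that $e_j\le3^{-j}/8$. The case $j=0$ was shown above. The attempts made by $\mathrm{Run}(j)$ all start from the same state, so they are independent and identically distributed. Each is accepted with probability at least $1-2e_{j-1}\ge3/4$, and is both wrong and accepted with probability at most $2e_{j-1}/8$. Thus $e_j\le e_{j-1}/3$.

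\emph{Running time.} Let $T_j$ be the largest expected time of $\mathrm{Run}(j)$. An attempt is undone with probability at most $2e_{j-1}$, in time $O(2^j\sqrt M)$, which contributes $O(\sqrt M)$ to its expected time. Its audit takes time $O(2^{j/2}\sqrt M)$. By Wald's identity, for a constant $c$,
\[
\frac{T_j}{2^j}\le\frac1{1-2e_{j-1}}\left(\frac{T_{j-1}}{2^{j-1}}+c\,2^{-j/2}\sqrt M\right).
\]
The series $\sum_j2^{-j/2}$ converges, and $\prod_j(1-2e_j)\ge1-\sum_j2e_j\ge5/8$. Therefore $T_J=O(2^J\sqrt M)=O(M^{3/2})$.

We call $\mathrm{Run}(J)$ and abort it after $3/\delta$ times this bound. We fail only if the faultless execution is too long, a wrong result is kept, or the call is aborted. Each of these has probability at most $\delta/3$.
\end{proof}

\begin{theorem}
\label{thm:main}
Fix $\delta>0$. Given the matrix of margins among $m$ candidates, a quantum word RAM can find all Schulze winners and a ranking, with probability at least $1-\delta$, in time $O(m^{3/2})$.
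\end{theorem}

\begin{proof}
Apply \cref{lem:simulate} to \cref{alg:main} with $M=\Theta(m)$, using \cref{lem:correct,lem:cost}.
\end{proof}

\subsection{Small Smith sets}

When the Smith set is small, we first find a small set that contains it. We eliminate candidates by contests against random survivors, as in the king-finding algorithm of~\cite{MPS23}. Testing whether a candidate has survived can take logarithmically many queries. To avoid paying this factor, we interleave the tests with amplitude amplification, following H{\o}yer, Mosca and de Wolf~\cite{HMW03}.

\begin{theorem}
\label{thm:smith}
Given the matrix of margins among $m$ candidates and an upper bound $s\le m$ on the size of the Smith set, a quantum word RAM can find all Schulze winners, with probability at least $2/3$, in time $O(\sqrt{ms}+s^{3/2})$.
\end{theorem}

\begin{proof}
We may assume that $m$ is a power of two, by adding virtual candidates who lose to all real ones and tie with each other. Let $S$ be the Smith set, and let $q=1200s$. In the following algorithm, $c$ is a large constant, and each set $A_j$ is represented implicitly by the pivots $p_0,\dots,p_{j-1}$.

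\begin{algorithm}[H]
\caption{Finding a small superset of the Smith set}
\begin{enumerate}
\item Let $A_0=V$. For each round $j=0,1,2,\dots$:
\begin{enumerate}
\item Set $U=\emptyset$. Then, $q$ times, search for a uniformly random element of $A_j\setminus U$ and add it to $U$. (If there is none, the search does not end.)
\item Let $p_j$ be the first element found in this round, and let $A_{j+1}=\{x\in A_j:w(x,p_j)>0\}$.
\end{enumerate}
\item Interrupt step 1 after time $c\sqrt{ms}$, and return the current set $U$.
\end{enumerate}
\end{algorithm}

We will show that $S\subseteq U$ with probability at least $97/100$. Since $|U|\le q$, the theorem then follows from \cref{lem:smith} by applying \cref{thm:main} to $G[U]$.

\emph{The pivots.} Consider an ideal process that keeps choosing $p_j$ uniformly from $A_j$ until $A_j$ is empty, after which all later sets are empty. We may regard the algorithm's pivots as an initial part of this process. Let $J$ be the first index with $|A_J|<q$.

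Each contest has at most one victor, so $\E\bigl[|A_{j+1}|\bigm|A_j\bigr]\le|A_j|/2$. By Markov's inequality, $|A_{j+1}|<\frac34|A_j|$ with conditional probability at least $1/3$. Thus, for each $i\ge0$, the expected number of indices $j$ with $q(4/3)^i\le|A_j|<q(4/3)^{i+1}$ is at most $3$. Summing over $i$ gives
\begin{equation}
\label{eq:sums}
\E\sum_{j<J}|A_j|^{-1}\le\frac{12}q,\qquad \E\sum_{j<J}|A_j|^{-1/2}=O(q^{-1/2}).
\end{equation}
The probability that one of $p_0,\dots,p_{J-1}$ lies in $S$ is therefore at most $12s/q=1/100$. If none does, then $S\subseteq A_J$.

Let $a_i=9^i|A_{4i+10}|/m$. Since $\E|A_j|\le m2^{-j}$, we have $\E\sum_{i\ge0}a_i\le1/448$. Call the process \emph{regular} if $\sum_ia_i\le1/4$. It is regular with probability at least $99/100$.

\emph{The searches.} Let $Q_0$ prepare the uniform superposition over $V$, and define
\[
Q_{i+1}=-Q_iZ_{\{0\}}Q_i^{-1}Z_{A_{4i+10}}Q_i.
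\]
The time $t_i$ for $Q_i$ satisfies $t_{i+1}=3t_i+O(i+1)$, so $t_i=O(3^i)$. The unitary $Q_0$ gives every candidate amplitude $\gamma_0=m^{-1/2}$. By \cref{lem:search}(a) and induction, $Q_{i+1}$ gives every member of $A_{4i+10}$ the same amplitude
\[
\gamma_{i+1}=(3-4\theta_i)\gamma_i,\qquad\text{where }\theta_i=\gamma_i^2\,|A_{4i+10}|\le 1.
\]
Hence $|\gamma_i|\le3^i/\sqrt m$ and $\theta_i\le a_i$. If the process is regular, then
\[
\gamma_i\ge\frac{3^i}{\sqrt m}\prod_{h<i}\Bigl(1-\frac43a_h\Bigr)\ge\frac23\cdot\frac{3^i}{\sqrt m}.
\]

In round $j$ we search by \cref{lem:search}(b), using $Q_i$ with $i=\max\{0,\lfloor(j-6)/4\rfloor\}$. This unitary depends only on pivots already chosen. It gives all members of $A_j$ amplitude $\gamma_i$, so each element found is uniformly distributed, independently of the time taken. We mark the members of $U$ with the round number in an array, so membership in $A_j\setminus U$ can be tested in time $O(j+1)=O(3^i)$. Conditioned on any regular outcome of the process, a search with $|A_j\setminus U|=r>0$ therefore takes expected time $O(3^i/(\gamma_i\sqrt r))=O(\sqrt{m/r})$.

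Under this conditioning, a round $j<J$ takes expected time $O(q\sqrt{m/|A_j|})$, because $\sum_{r=a-q+1}^ar^{-1/2}\le2q/\sqrt a$ for $a\ge q$. Round $J$ lists all of $A_J$ in expected time $O(\sqrt{mq})$, after which $U$ never changes. By \eqref{eq:sums} and Markov's inequality, for large enough $c$, the probability that the process is regular but is interrupted before this point is at most $1/100$. Altogether, $U=A_J\supseteq S$ with probability at least $97/100$.
\end{proof}

\subsection{Starting from the ballots}

Since our algorithm reads few margins, it does not need all of them to be tallied in advance. We compute a part of each margin by the bucketing method of Matou\v sek~\cite{Mat91}, and recover the rest on demand. Le Gall and Nishimura~\cite{LN14} combined that method with quantum search to compute existence dominance products, with the same exponent that we obtain when $n=m$. Below, $\omega\le2.3716$ is the exponent of matrix multiplication~\cite{VXXZ24}.

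\begin{theorem}
\label{thm:ballots}
Fix $\varepsilon>0$. Given $n\ge m$ ballots, each a weak order on $m$ candidates specified by an array of ranks, a quantum word RAM can find all Schulze winners and a ranking, with probability at least $2/3$, in time $O(nm^{(2+\omega)/3+\varepsilon})$. For small $\varepsilon$ this is $O(nm^{1.458})$.
\end{theorem}

\begin{proof}
Let $h=\lceil m^{2(\omega-1)/3}\rceil\le m$. On each ballot, let $\rho(x)$ be the number of candidates strictly preferred to $x$, and partition the candidates by the value of $\lfloor\rho(x)/h\rfloor$. Split each part into its last class of tied candidates and the remainder, which we call a \emph{short} bucket. A short bucket has fewer than $h$ members. Each ballot is now divided into $O(m/h)$ consecutive buckets, each of which is short or entirely tied.

Let $w_0(u,v)$ be the contribution to $w(u,v)$ of the ballots on which $u$ and $v$ are in different buckets. Let $d(u,v)$ be the number of ballots on which they share a short bucket. Only these $d(u,v)$ ballots contribute to $w(u,v)-w_0(u,v)$, and $\sum_ud(u,v)\le nh$ for every $v$.

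Form matrices $X$ and $Y$ with a row for each candidate and a column for each bucket of each ballot. An entry of $X$ is $1$ if the candidate is in the bucket and $0$ otherwise. An entry of $Y$ is $1$, $0$ or $-1$ according to whether the candidate is after, in or before the bucket. Then $w_0=XY^{\mathsf T}$, and $d=X'X'^{\mathsf T}$, where $X'$ consists of the columns of $X$ for short buckets. We compute both by $O(n/h)$ products of $m\times m$ matrices, in time $O(nm^{\omega+\varepsilon}/h)$.

Now run \cref{alg:main}. By \cref{lem:cost} with $\alpha<\varepsilon$, it halts within $O(m^{1+\alpha})$ instructions with probability at least $9/10$, and we stop it at that bound. Reading one margin takes time $O(n)$, as does performing classically a scan that reads no margins. Every other scan maximizes $w(u,v)$ or $-w(u,v)$, for a fixed $v$, over a set of vertices $u$ that we can list in time $O(m)$.

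Put each such $u$ in class $j$, for the largest $j\le\lceil\log_2m\rceil$ with $d(u,v)\le n/2^j$. Class $j$ has at most $2^{j+1}h$ members. This is trivial for the last class, and for the others it follows from $\sum_ud(u,v)\le nh$. For $u$ in class $j$, we obtain $w(u,v)$ from $w_0(u,v)$ by counting the ballots on which $u$ and $v$ share a short bucket and $u$ is preferred, and likewise for $v$. By \cref{lem:search}(d) this takes time $O(n2^{-j/2}\log m)$, with error probability $m^{-c}$ for any constant $c$. Run reversibly, this procedure differs from an exact evaluation by $O(m^{-c/2})$ in norm. For large $c$, this is negligible over the polynomially many (in $m$) calls that we make.

\Cref{lem:search}(c), with $\eta=m^{-c}$, now finds the best member of each class in time $O(n\sqrt h\log^2m)$, and we compare these members directly. With probability at least $9/10$, all scans are correct. The total time is
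\[
O\bigl(nm^{\omega+\varepsilon}/h+m^{1+\alpha}\,n\sqrt h\,\log^3m\bigr)=O(nm^{(2+\omega)/3+\varepsilon}).\qedhere
\]
\end{proof}

\section{Barriers to improvement}

We now show that \cref{thm:main,thm:smith} are optimal, even if only queries are counted. We also show that the ranking in \cref{thm:main} cannot be replaced by the whole Schulze order. All margins in this section are even, so by McGarvey's construction~\cite{McG53} our examples arise from actual elections.

\subsection{Reachability as an election}

\begin{example}
\label{ex:reach}
Let $\Gamma$ be a directed graph without loops or two-cycles on some of the $m$ candidates, with a root $r$. Let $a$ be another candidate, and call the remaining candidates \emph{outsiders}. Assign margins as follows:
\begin{itemize}
\item $6$ to each edge of $\Gamma$, and to the edge from $a$ to $r$;
\item $4$ to the edge from each vertex of $\Gamma$ other than $r$ to $a$;
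\item $2$ to the edge from each non-outsider to each outsider.
\end{itemize}
The reversals of these edges have the opposite margins, and all other margins are $0$.
\end{example}

To \emph{perturb} an election with even margins, multiply all margins by $m^2$. Then, for the $i$th pair of candidates in a fixed enumeration, add $2i$ to the margin in one fixed direction and $-2i$ in the other. Since $2i<m^2$, this preserves all strict inequalities between margins and the signs of all nonzero margins. It makes all margins distinct.

\begin{lemma}
\label{lem:reach}
In \cref{ex:reach}, the Smith set has at most $|V(\Gamma)|+1$ members. If $r$ can reach all of $\Gamma$, then $a$ is the only winner, and otherwise $a$ is not a winner. The same holds after perturbation.
\end{lemma}

\begin{proof}
The non-outsiders form a dominant set, and so $a$ is greater than every outsider. If $r$ reaches $v$ in $\Gamma$, then $B(a,v)=6$ and $B(v,a)\le4$, so $a>v$. If $r$ does not reach $v$, then $B(v,a)\ge4$. But $B(a,v)<4$, because every edge of margin $4$ leads back to $a$. So $v>a$. These comparisons depend only on strict inequalities that perturbation preserves.
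\end{proof}

\subsection{Finding one winner}

We use three known lower bounds for bounded-error quantum algorithms. Locating the only $1$ among $m$ bits takes $\Omega(\sqrt m)$ queries~\cite{BBBV97}. Testing connectivity of a $k$-vertex undirected graph takes $\Omega(k^{3/2})$ queries to its adjacency matrix~\cite{DHHM06}. The third is the adversary bound.

\begin{lemma}[Ambainis~\cite{Amb02}, Theorem 6]
\label{lem:adversary}
Suppose that some $0$-inputs of a partial Boolean function are related to some $1$-inputs, so that each of these inputs has at least $D$ relatives. Let $\ell_{z,e}$ be the number of relatives of $z$ that differ from it in position $e$. If $\ell_{z,e}\,\ell_{z',e}\le L$ whenever $z$ and $z'$ are related and differ in position $e$, then computing the function takes $\Omega(D/\sqrt L)$ quantum queries.
\end{lemma}

\begin{theorem}
\label{thm:lower}
Let $m\ge2$ and $1\le s\le m$. Suppose that a quantum algorithm finds a Schulze winner with probability at least $2/3$ in every $m$-candidate election with distinct margins and a Smith set of size at most $s$. Then it makes $\Omega(\sqrt{ms}+s^{3/2})$ queries to the matrix of margins. For $s=m$ this bound is $\Omega(m^{3/2})$.
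\end{theorem}

\begin{proof}
We give three reductions, and perturb the election in each. Every margin will depend on at most two input bits, so a query to a margin can be simulated by $O(1)$ queries to those bits.

If $s<14$, take $z\in\{0,1\}^m$ with a single $1$, and set $w(x,y)=2(z_x-z_y)$. The position of the $1$ is the only member of the Smith set, so finding the winner takes $\Omega(\sqrt m)$ queries. From now on assume $s\ge14$.

For the term $s^{3/2}$, take an undirected graph on $\lfloor(s-1)/2\rfloor$ vertices. Form $\Gamma$ by replacing each vertex $v$ by an edge $v^-\to v^+$, and each edge $uv$ by the edges $u^+\to v^-$ and $v^+\to u^-$. Take any $v^-$ as the root. The root reaches all of $\Gamma$ exactly when the undirected graph is connected. By \cref{lem:reach}, finding a winner therefore takes $\Omega(s^{3/2})$ queries.

For the term $\sqrt{ms}$, let $k=\lfloor s/7\rfloor\ge2$, and let $b$ be the largest even integer with $1+2k+2kb\le m$. Then $b\ge2$ and $b=\Omega(m/k)$. Let $z$ be a $k\times b$ array of bits in which each row $i$ has a single $1$, in column $x_i$, and let $f(z)=\sum_ix_i\bmod2$. Relate two arrays if one is obtained from the other by moving the $1$ of one row to a column of the opposite parity. Each array has $kb/2$ relatives. At a position holding a $1$ we have $\ell_{z,e}=b/2$, and at a position holding a $0$ we have $\ell_{z,e}\le1$. By \cref{lem:adversary}, computing $f$ takes $\Omega(k\sqrt b)=\Omega(\sqrt{ms})$ queries.

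Besides $a$, designate candidates $(i,\sigma)$ and $(i,x,\sigma)$ for all $i\in\mathbb Z_k$, all $\sigma\in\mathbb Z_2$ and all columns $x$. Let $\Gamma$ consist of the paths
\[
(i,\sigma)\to(i,x_i,\sigma)\to(i+1,\sigma+x_i),
\]
with root $(0,0)$. The candidates $(i,x,\sigma)$ with $z_{ix}=0$, and any undesignated candidates, are outsiders. Then $\Gamma$ has $4k<s$ vertices. It is a single cycle if $f(z)=1$ and two disjoint cycles otherwise. By \cref{lem:reach}, a winner reveals $f(z)$.
\end{proof}

Connectivity takes $\Omega(k^2)$ queries for classical randomized algorithms~\cite{DHHM06}. The second reduction therefore also proves the classical $\Omega(m^2)$ bound mentioned in the introduction.

\subsection{Finding the whole order}

A ranking does not say which pairs of candidates are incomparable. For that question, quantum algorithms need essentially the whole matrix.

\begin{theorem}
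Computing all comparisons of the Schulze order from the matrix of margins, with probability at least $2/3$, takes $\Omega(m^2)$ quantum queries.
\end{theorem}

\begin{proof}
Split the candidates into halves $X$ and $Y$. Given bits $z_{xy}$ for $x\in X$ and $y\in Y$, let $w(x,y)=2z_{xy}$, and let all margins within a half be $0$. No two positive edges form a path. If $z_{xy}=1$, then $B(x,y)=2>0\ge B(y,x)$. If $z_{xy}=0$, then $B(x,y)=0=B(y,x)$. The order thus determines all $\lfloor m^2/4\rfloor$ bits, and computing even their parity takes $\Omega(m^2)$ queries~\cite{BBCMW01}.
\end{proof}

\section{Conclusions}

On a quantum word RAM with bounded error, the Schulze winners can be found from the matrix of margins in time $\Theta(m^{3/2})$, and in time $\Theta(\sqrt{ms}+s^{3/2})$ when a bound $s$ on the size of the Smith set is given. A ranking of all candidates can be found within the first of these bounds. The constant factors in \cref{lem:pair} are large, and we have not tried to reduce them.

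Several questions remain. We do not know whether the bound of \cref{thm:smith} can be achieved without being given $s$, or whether our time bounds hold without reading classical memory in superposition. The quantum complexity of finding the winners directly from the ballots is also open.

\end{document}
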